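\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\tp}{^{\intercal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vm}{\bm{m}}
\newcommand{\va}{\bm{a}}
\newcommand{\vU}{\bm{U}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mI}{\bm{I}}

\title{GAN-data Behave as Gaussian Mixtures for Nearest Neighbors\\ up to $\exp(p^{1/3})$ Samples, and No Further}
\author{Claude}
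\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seddik, Louart, Tamaazousti and Couillet modeled deep representations of GAN-data as Lipschitz images of Gaussian vectors. They suggested that, for standard classifiers, $n\asymp p$ such vectors in $\R^p$ are described by two moments. This paper determines how large $n$ can be for nearest neighbor classifiers, with inner product or cosine similarity. Suppose the class means have norm $O(p^{1/4})$. We prove that the Gaussian mixture prediction holds for all Lipschitz generators when $\log n=o(p^{1/3})$, and that a one-layer ReLU generator violates it at $\log n\asymp p^{1/3}$. Up to $\log n=p^{1/2-\varepsilon}$, the prediction is repaired by multiplying the class sizes by explicit third-moment factors. From $\log n=p^{1/2}$ on, no fixed number of moments determines the behavior of the classifier. We also find the exact exponents for larger means. The positive results rest on a Cram\'er theorem for the entries of the Gram matrix which requires no independence between coordinates.
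\end{abstract}

\section{Introduction}

A representation of data is much easier to analyze if a few of its statistics determine the performance of the classifiers built on it. The authors of~\cite{SLTC} observed that a GAN generator followed by a representation network is a Lipschitz map applied to Gaussian noise. For $n\asymp p$ samples from a mixture of such vectors, they related the resolvent of the Gram matrix to the class means and covariances. They suggested that many classifiers therefore behave as on the Gaussian mixture model (GMM) with the same two moments.

The spectral statement has since been sharpened, by quantitative deterministic equivalents~\cite{Cho} and by optimal local laws~\cite{FMPW,MM}. For empirical risk minimization, Gaussian equivalence holds under a central limit hypothesis on projections~\cite{DSKLZ} and can fail without one~\cite{YLTL}. For nonlinear kernel matrices, fourth moments can move isolated eigenvalues~\cite{FM}. These works are concerned with sample sizes comparable to the dimension.

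Here we ask \emph{for how many samples} two moments remain sufficient, and what replaces them afterwards. We study the nearest neighbor rule, a standard way to evaluate deep representations~\cite{DINO}. It reads the largest entries in a row of the Gram matrix, so it probes further into the tails of the data as $n$ grows. For $n=\lceil\exp(p^\alpha)\rceil$ and means of norm $O(p^{1/4})$, the answer is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $0<\alpha<\frac13$ & $\frac13\le\alpha<\frac12$ & $\frac12\le\alpha<1$\\[2pt]\hline
number of moments needed & $2$ & $3$ & $\infty$
\end{tabular}
\end{center}
Each entry is exact. In particular, there is no exponent at which four moments, or any larger fixed number, succeed while three fail. The first scale is within reach of actual datasets: $\exp(p^{1/3})\approx3\cdot10^5$ for $p=2048$.

The main step is to estimate $\PP\{\vx\tp\vy>t\sqrt p\mid\vy\}$ with vanishing \emph{relative} error for $t\le p^{1/4-\varepsilon}$, when $\vx$ and $\vy$ come from arbitrary Lipschitz generators. For independent coordinates this belongs to Cram\'er's theory of large deviations~\cite[Ch.~XVI]{Fel}. For dependent coordinates, the closest result we know is due to Sodin~\cite{Sod}. He obtained relative tail estimates for marginals of concentrated measures in a direction drawn \emph{uniformly} from the sphere, and the scale $p^{1/4}$ already appears there. Our direction is itself a data point. Rotation invariance is then unavailable, and the Gaussian tail is in general wrong from $t\asymp p^{1/6}$ on. Jiang, Lee and Vempala~\cite{JLV} studied the inner product of two log-concave vectors in Wasserstein distance, which does not control such rare events.

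Our proof uses a cumulant expansion in the spirit of~\cite{Bar} and iterated Poincar\'e inequalities, as in~\cite{AW,Fat}. The additional idea is to average the exponential tilt over $\vy$ before using them. Each tilted law is far from the law of $\vx$, but their average has a density bounded in $L^2$.

Section~\ref{sec:basic} collects the properties of GAN-data that we use. Section~\ref{sec:main} gives the positive results and Section~\ref{sec:ex} the matching examples. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\textit{Notation:} For vectors and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm, and $\|F\|_q=(\E\|F\|^q)^{1/q}$. The tensor of $j$th derivatives of $F$ is $\nabla^jF$, and $\kappa_r(\vx)$ is the $r$th cumulant tensor of $\vx$. We write $\bar\Phi(t)=\PP\{\mathcal N(0,1)>t\}$ and $[k]=\{1,\dots,k\}$. Constants $C,c>0$ may depend on the fixed parameters and on tensor orders, but not on $p$, which is always taken large.

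\section{Basic notions of GAN vectors}\label{sec:basic}

\begin{definition}[GAN vector]
A random vector $\vx\in\R^p$ is an $L$-GAN vector if $\vx=\mathcal G(\vz)$, where $\vz\sim\mathcal N(0,\mI_d)$ for some $d$ and $\mathcal G:\R^d\to\R^p$ is $L$-Lipschitz.
\end{definition}

By Gaussian concentration, every $1$-Lipschitz real function of $\vx$ is sub-Gaussian about its mean, with variance proxy $L^2$. We also need a version for functions with unbounded gradient.

\begin{proposition}[Maurey--Pisier inequality~\cite{Pis}]
Let $\vz,\vz'$ be independent standard Gaussian vectors. If $f$ is locally Lipschitz and integrable with values in a Euclidean space, and $\psi$ is convex, then $\E\psi(f(\vz)-\E f(\vz))\le\E\psi(\frac\pi2\nabla f(\vz)\vz')$.
\end{proposition}

\begin{corollary}
Let $\vx$ be an $L$-GAN vector, $q\ge2$, and let $F$ be smooth with integrable derivatives of orders $0,\dots,R$. Then, with $C=C(L)$,
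\begin{equation}\label{eq:iter}
\|F(\vx)\|_q\le\sum_{j=0}^{R-1}(C\sqrt q)^j\,\|\E\nabla^jF(\vx)\|+(C\sqrt q)^R\,\|\nabla^RF(\vx)\|_q .
\end{equation}
If $F$ is real valued, then also
\begin{equation}\label{eq:exp}
\E e^{F(\vx)-\E F(\vx)}\le\E e^{C\|\nabla F(\vx)\|^2}.
\end{equation}
\end{corollary}
\begin{proof}
Take $f=F\circ\mathcal G$ and integrate over $\vz'$. The choice $\psi=\exp$ gives~\eqref{eq:exp}. The choice $\psi=\|\cdot\|^q$ gives $\|F-\E F\|_q\le C\sqrt q\|\nabla F\|_q$, which we apply to $F,\nabla F,\dots,\nabla^{R-1}F$.
\end{proof}

The next property will play the role of independence between coordinates.

\begin{proposition}[Cumulants]\label{prop:cum}
Let $\vx\in\R^p$ be an $L$-GAN vector. For all tensors $A,B$ of orders $i,j\ge1$,
\[
|\langle\kappa_{i+j}(\vx),A\otimes B\rangle|\le C\|A\|\|B\|.
\]
In particular, $\|\kappa_r(\vx)\|\le C\sqrt p$ for every $r\ge2$.
\end{proposition}
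\begin{proof}
Let $\Lambda(\vw)=\log\E e^{\vw\tp\vx}$. The Appell polynomials $P_r$, of degree $r$ and with values in symmetric tensors, are defined by
\[
e^{\vw\tp\vx-\Lambda(\vw)}=\sum_{r\ge0}\frac1{r!}\langle P_r(\vx),\vw^{\otimes r}\rangle
\]
for $\vw$ near $0$. The $j$th derivative in $\vx$ of the left side has mean $\vw^{\otimes j}$. The product of the left side with $\vx$ has mean $\nabla\Lambda(\vw)$. Hence, for symmetric $A$,
\begin{equation}\label{eq:appell}
\E\nabla^j\langle A,P_r(\vx)\rangle=r!\,A\,\bm 1_{j=r},\qquad \E[\vx\otimes P_r(\vx)]=\kappa_{r+1}(\vx).
\end{equation}
By~\eqref{eq:iter}, $\|\langle A,P_r(\vx)\rangle\|_2\le C\|A\|$. So the $p^i\times p^j$ matrix $M_{ij}=\E[P_iP_j\tp]$ has operator norm at most $C$. Since $\E P_r=0$ for $r\ge1$, multiplying two generating functions and taking the mean gives
\[
\Lambda(\vw+\vw')-\Lambda(\vw)-\Lambda(\vw')=\log\Big(1+\sum_{i,j\ge1}\frac{\langle\vw^{\otimes i},M_{ij}\vw'^{\otimes j}\rangle}{i!\,j!}\Big).
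\]
Compare the terms of bidegree $(i,j)$. As a bilinear form on symmetric tensors, $\kappa_{i+j}$ is a fixed finite linear combination of Kronecker products of the $M_{i'j'}$, each of bounded operator norm. Symmetrizing $A$ and $B$ does not increase their norms, so the first claim follows. For the second, view $\kappa_r$ as a matrix with $p$ rows.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Mixture of GAN Vectors}

The training set consists of $n=n_1+\dots+n_k$ independent vectors, of which $n_b$ have law $\mu_b$ and label $b$. The law $\mu_b$ has mean $\vm_b$, centered covariance $\mC_b$ and third centered moment tensor $\bm T_b$.

\begin{assumption}\label{ass}
The numbers $k$, $L\ge1$ and $\gamma\in[0,\frac14]$ are fixed. As $p\to\infty$, for all $a,b\in[k]$:
\begin{enumerate}
\item $\mu_a$ is the law of an $L$-GAN vector;
\item $\|\vm_a\|\le Lp^{1/2-\gamma}$;
\item $\tr(\mC_a\mC_b)\ge p/L$;
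\item $n\to\infty$ and $n_b\ge n/L$.
\end{enumerate}
\end{assumption}

The value $\gamma=0$ is the condition on the means in~\cite{SLTC}, and $\gamma=\frac14$ is the case described in the introduction. Item~3 says that the inner products have nondegenerate fluctuations.

Given an independent test point $\vy$, each training point $\vx$ receives one of the scores
\[
S(\vx,\vy)=\frac{\vx\tp\vy}{\sqrt p}\quad\text{(inner product)},\qquad S(\vx,\vy)=\frac{\vx\tp\vy}{\|\vx\|}\quad\text{(cosine)},
\]
with $S(0,\vy)=0$. The nearest neighbors of $\vy$ are the points of highest score, ties being broken uniformly at random. The cosine rule is the Euclidean rule on normalized features. \emph{Every result below holds for both scores.} We set $\rho_b=1$ for the first and $\rho_b^2=(\tr\mC_b+\|\vm_b\|^2)/p$ for the second, and
\[
\beta_{ab}=\frac{\vm_a\tp\vm_b}{\sqrt p},\qquad \sigma_{ab}^2=\frac{\tr(\mC_a\mC_b)}p,\qquad \lambda_{ab}=\frac{\langle\bm T_a,\bm T_b\rangle}{p\,\sigma_{ab}^3}.
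\]
Under Assumption~\ref{ass}, $\rho_b$ and $\sigma_{ab}$ are bounded above and below. By Proposition~\ref{prop:cum}, $\lambda_{ab}=O(1)$.

\subsection{Tails of the Gram Matrix Entries}

\begin{theorem}[Cram\'er theorem for GAN vectors]\label{thm:cramer}
Assume items 1--3 of Assumption~\ref{ass}, and fix $0<\varepsilon<\gamma$ and $D>0$. With probability $1-O(p^{-D})$ over $\vy\sim\mu_a$, uniformly in $0\le t\le p^{\gamma-\varepsilon}$,
\[
\PP_{\vx\sim\mu_b}\big\{\rho_bS(\vx,\vy)>\beta_{ab}+\sigma_{ab}t\big\}
=\bar\Phi(t)\exp\Big(\frac{\lambda_{ab}t^3}{6\sqrt p}\Big)\big(1+O(p^{-\varepsilon/2})\big).
\]
\end{theorem}
\begin{proof}[Sketch of proof]
Let $M$ be the Laplace transform of $(\vx-\vm_b)\tp\vy/\sqrt p$ given $\vy$, and let $\Gamma$ be its cumulant series truncated at a large fixed order. We show that $M'\approx\Gamma'M$ on a complex disc of radius almost $p^\gamma$. Proposition~\ref{prop:cum} shows that only the quadratic and cubic terms of $\Gamma$ matter there. An exponential change of measure then gives the tail. The complete proof is in Appendix~\ref{app:cramer}.
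\end{proof}

\subsection{Nearest Neighbors of GAN Vectors}

\begin{theorem}[Gaussian equivalent with modified class sizes]\label{thm:nn}
Under Assumption~\ref{ass}, fix $K\ge1$ and suppose that $\log n\le p^{2\gamma-\varepsilon}$ for some fixed $\varepsilon>0$. Let $\tilde n_{ab}$ be any integers such that
\begin{equation}\label{eq:sizes}
\tilde n_{ab}=(1+o(1))\;n_b\exp\Big(\frac{\lambda_{ab}\,(2\log n)^{3/2}}{6\sqrt p}\Big).
\end{equation}
Consider independent real variables of which, for each $b\in[k]$, exactly $\tilde n_{ab}$ have label $b$ and law $\mathcal N(\beta_{ab}/\rho_b,\sigma_{ab}^2/\rho_b^2)$. Up to $o(1)$ in total variation, the ordered labels of the $K$ nearest neighbors of $\vy\sim\mu_a$ have the same law as the ordered labels of the $K$ largest of these variables.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nn}.
\end{proof}

Beyond two moments, the generators thus enter only through the $k\times k$ matrix $(\lambda_{ab})$. To a test point, a class whose skewness is aligned with its own looks more populous than it is.

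\begin{corollary}[Gaussian universality]\label{cor:univ}
In the setting of Theorem~\ref{thm:nn}, suppose that $\log n=o(p^{1/3})$, or that all $\bm T_a$ vanish. Then every classifier based on the labels of the $K$ nearest neighbors has, up to $o(1)$, the same confusion matrix as on the GMM with the same means, covariances and class sizes.
\end{corollary}
\begin{proof}
The GMM satisfies Assumption~\ref{ass} with the same $\beta_{ab},\sigma_{ab},\rho_b$. For both mixtures we may take $\tilde n_{ab}=n_b$.
\end{proof}

\section{Application to the Sufficiency of Moments}\label{sec:ex}

We now show that these ranges cannot be improved. One ReLU layer is enough to reach the limit of Corollary~\ref{cor:univ}.

\begin{proposition}[Two moments fail at $\log n\asymp p^{1/3}$]\label{prop:relu}
Let $\phi(t)=(\sqrt{2\pi}\max(t,0)-1)/\sqrt{\pi-1}$. Let $\mu_1,\mu_2$ be the laws of $\phi(\vz)$ and $-\phi(\vz)$, where $\vz\sim\mathcal N(0,\mI_p)$ and $\phi$ acts entrywise. Both have mean $0$ and covariance $\mI_p$. If $n\to\infty$, $n_1/n\to\frac12$ and $\log n\le p^{1/2-\varepsilon}$, the error of the nearest neighbor rule is
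\[
\Big[1+\exp\Big(\frac{(\pi+2)^2}{3(\pi-1)^3}\,\frac{(2\log n)^{3/2}}{\sqrt p}\Big)\Big]^{-1}+o(1).
\]
\end{proposition}
\begin{proof}
For a standard Gaussian $z$, the first three moments of $\max(z,0)$ are $(2\pi)^{-1/2}$, $\frac12$ and $2(2\pi)^{-1/2}$. So $\phi(z)$ has mean $0$, variance $1$ and third moment $\chi=(\pi+2)/(\pi-1)^{3/2}$. Hence $\lambda_{11}=\lambda_{22}=-\lambda_{12}=\chi^2$. Apply Theorem~\ref{thm:nn} with $\gamma=\frac14$. All its Gaussian variables are standard, so the largest has label $b$ with probability $\tilde n_{ab}/(\tilde n_{a1}+\tilde n_{a2})$.
\end{proof}

The corresponding GMM has two identical classes, so its error is $\frac12+o(1)$. The true error stays bounded away from $\frac12$ when $\log n\asymp p^{1/3}$, and tends to $0$ when $p^{1/3}\ll\log n\le p^{1/2-\varepsilon}$.

One might expect each further moment to extend the range again, as it does for sums of independent variables. For GAN-data this stops at the third.

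\begin{theorem}[No fixed number of moments suffices]\label{thm:lower}
Fix an integer $r\ge1$, $\delta\in(0,\frac12]$ and $\gamma\in[0,\frac14]$. There are laws $\mu_1,\mu_2$ on $\R^p$, satisfying items 1--3 of Assumption~\ref{ass} with $L=L(r,\delta)$, with the following properties.
\begin{enumerate}
\item All mixed moments of $\mu_1$ and $\mu_2$ of order at most $r$ are equal.
\item Suppose that $n\to\infty$, $n_1\ge\delta n$ and $p^{2\gamma}\le\log n=o(p)$. For large $p$, the nearest neighbor of a test point of either class has label $1$ with probability at least $1-\delta$.
\end{enumerate}
For $\gamma=\frac14$, both laws can be chosen symmetric about the origin.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For the mixture $(\mu_2,\mu_2)$, and for the GMM, the same probability is $n_1/n$ by exchangeability. Take $n_1=\lceil\delta n\rceil$ and draw the test label with the training proportions. Then $(\mu_2,\mu_2)$ has error at most $2\delta$, while $(\mu_1,\mu_2)$ has error at least $1-2\delta$, although their moments agree up to order $r$. In the construction, one latent coordinate turns a fraction of class~$1$ into hubs, in the sense of~\cite{RNI}.

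Say that $r$ moments are \emph{sufficient} if the following holds. Any two mixtures that satisfy Assumption~\ref{ass}, have the same class sizes, and agree class by class in their moments of order at most $r$, have nearest neighbor confusion matrices that differ by $o(1)$.

\begin{corollary}[Number of sufficient moments]
Let $n=\lceil\exp(p^\alpha)\rceil$ with $0<\alpha<1$. The least sufficient number of moments is
\[
2\ \text{ if }\alpha<\min(\tfrac13,2\gamma),\qquad 3\ \text{ if }\tfrac13\le\alpha<2\gamma,\qquad \infty\ \text{ if }\alpha\ge2\gamma .
\]
If all classes are required to be centered, the answer is the one for $\gamma=\frac14$.
\end{corollary}
\begin{proof}
The upper bounds are Corollary~\ref{cor:univ} and Theorem~\ref{thm:nn}. The lower bounds $3$ and $\infty$ are Proposition~\ref{prop:relu} and Theorem~\ref{thm:lower}. To see that one moment is insufficient in the first range, take centered Gaussian classes with covariances $\diag(2\mI,\mI)$ and $\diag(\mI,2\mI)$, with blocks of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Then $\rho_1/\rho_2\to1$, $\sigma_{aa}^2\to\frac52$ and $\sigma_{12}^2=2$. By Theorem~\ref{thm:nn} the error tends to $0$, which is not the case for identical classes.
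\end{proof}

\section{Conclusion}\label{sec:concl}

For nearest neighbor classifiers and moderate means, the description of GAN-data by two moments holds far beyond the proportional regime, and it ends at $\log n\asymp p^{1/3}$. A third-moment correction carries it to the exponent $\frac12$, where every description by finitely many moments fails. For means of norm $p^{1/2-\gamma}$, this last exponent becomes $2\gamma$.

Two points remain open. We have not treated the window $p^{2\gamma-o(1)}\le\log n=o(p^{2\gamma})$. Also, our positive results use the Gaussian latent vector, and we do not know whether they hold for all the $q$-exponentially concentrated vectors of~\cite{SLTC}.

\begin{thebibliography}{FMPW26}

\bibitem[AW15]{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162, 2015.

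\bibitem[Bar86]{Bar} A.~D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields}, 72, 1986.

\bibitem[C+21]{DINO} M.~Caron et al. Emerging properties in self-supervised vision transformers. In \emph{ICCV}, 2021.

\bibitem[Cho22]{Cho} C.~Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044, 2022.

\bibitem[D+23]{DSKLZ} Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro and L.~Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. In \emph{NeurIPS}, 2023.

\bibitem[Fat21]{Fat} M.~Fathi. Higher-order Stein kernels for Gaussian approximation. \emph{Studia Math.}, 256, 2021.

\bibitem[Fel71]{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem[FM19]{FM} Z.~Fan and A.~Montanari. The spectral norm of random inner-product kernel matrices. \emph{Probab. Theory Related Fields}, 173, 2019.

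\bibitem[FMPW26]{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

\bibitem[JLV20]{JLV} H.~Jiang, Y.~T. Lee and S.~Vempala. A generalized central limit conjecture for convex bodies. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2020.

\bibitem[MM26]{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem[Pis86]{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[RNI10]{RNI} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[SLTC20]{SLTC} M.~E.~A. Seddik, C.~Louart, M.~Tamaazousti and R.~Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. arXiv:2001.08370, 2020.

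\bibitem[Sod07]{Sod} S.~Sodin. Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2007. arXiv:math/0501382.

\bibitem[YLTL26]{YLTL} C.~Yaakoubi, C.~Louart, M.~Tiomoko and Z.~Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:cramer}}\label{app:cramer}

\subsection{Setting of the proof}

We drop the indices from $\beta,\sigma,\lambda,\rho$. In this appendix the training point is $\vm_b+\vx$, so that $\vx$ is \emph{centered}. The test point $\vy\sim\mu_a$ is not centered. Put
\[
\Theta=p^{1/2-\gamma}\ge p^{1/4},\qquad W=\frac{\vx\tp\vy}{\sqrt p},\qquad M(\zeta)=\E_{\vx}e^{\zeta W},\qquad h_\theta(\vx,\vy)=\frac{e^{\theta W}}{M(\theta)},
\]
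for complex $\zeta$ and real $\theta$. By Jensen's inequality and concentration,
\begin{equation}\label{eq:M}
0\le\log M(\theta)\le C\theta^2\|\vy\|^2/p .
\end{equation}
The cumulants of $W$ given $\vy$, and their series truncated at a fixed order $R\ge4$, are
\[
\omega_r=p^{-r/2}\langle\kappa_r(\vx),\vy^{\otimes r}\rangle,\qquad \Gamma(\zeta)=\sum_{r=2}^R\frac{\omega_r\zeta^r}{r!}.
\]
Note that $\omega_1=0$, and that $M$ and $\Gamma$ depend on $\vy$.

\subsection{Basic tools}

\begin{lemma}\label{lem:poly}
For every tensor $A$ of order $r$ and every $q\ge2$, with $C$ independent of $q$,
\begin{equation}\label{eq:poly}
\|\langle A,\vy^{\otimes r}\rangle\|_q\le C(\sqrt q+\Theta)^r\|A\|.
\end{equation}
Moreover, for $r\ge2$,
\begin{equation}\label{eq:omega}
\big\|\omega_r-p^{-r/2}\langle\kappa_r(\vx),\kappa_r(\vy)\rangle\big\|_q\le C_q\,p^{-\gamma r}.
\end{equation}
\end{lemma}
\begin{proof}
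We have $\|\kappa_j(\vy)\|\le C\Theta^j$ for all $j$: by assumption for $j=1$, and by Proposition~\ref{prop:cum} for $j\ge2$. The tensor $\E\vy^{\otimes j}$ is the sum, over the partitions of $[j]$, of the tensor products of the cumulants of the blocks. So $\|\E\vy^{\otimes j}\|\le C\Theta^j$. For $F(\vy)=\langle A,\vy^{\otimes r}\rangle$ this gives $\|\E\nabla^jF\|\le C\|A\|\Theta^{r-j}$, and~\eqref{eq:iter} yields~\eqref{eq:poly}.

Now take $A=\kappa_r(\vx)$. In $\E F$, the partition with one block contributes $\langle\kappa_r(\vx),\kappa_r(\vy)\rangle$. For any other partition, we apply Proposition~\ref{prop:cum} to one block against the rest and get a contribution $O(\Theta^r)$. The same proposition gives $\|\E\nabla^jF\|\le C\|\E\vy^{\otimes(r-j)}\|\le C\Theta^r$ for $0<j<r$, and $\|\nabla^rF\|\le C\sqrt p\le C\Theta^r$. Apply~\eqref{eq:iter} to $F-\langle\kappa_r(\vx),\kappa_r(\vy)\rangle$ and divide by $p^{r/2}$.
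\end{proof}

For a fixed $\vy$, the $L^2$ norm of $h_\theta$ is typically exponential in $\theta^2$. The next lemma shows that averaging over $\vy$ removes this factor.

\begin{lemma}[Averaged tilt]\label{lem:tilt}
For $|\theta|\le p^\gamma$ and $r\ge0$, let
\[
H_r(\vx)=\sup_{\|A\|\le1}\E_{\vy}\big[h_\theta(\vx,\vy)\,|\langle A,\vy^{\otimes r}\rangle|\big],
\]
so that $H_0=\E_{\vy}h_\theta$. Then $\|H_r(\vx)\|_2\le C\Theta^r$.
\end{lemma}
\begin{proof}
Let $s=\theta/\sqrt p$, so that $s^2\le\Theta^{-2}\le\Theta^2/p$. Fix $\vx$ and put
\[
q=q(\vx)=2\Theta^2(1+\|\vx\|^2/p).
\]
The function $g(\vy)=h_\theta(\vx,\vy)/H_0(\vx)$ is a probability density with respect to $\mu_a$. It equals $e^Y/\E_{\vy}e^Y$, where $Y=s\vx\tp(\vy-\vm_a)-\log M(\theta)$. By~\eqref{eq:M}, concentration of $\vy$ and Jensen's inequality,
\[
\E_{\vy}e^{2Y}\le e^{Cs^2\|\vx\|^2},\qquad \E_{\vy}e^Y\ge e^{\E_{\vy}Y}\ge e^{-Cs^2p}.
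\]
With norms taken in $\vy$, we get $\|g\|_2\le e^{Cq}$, and by interpolation
\[
\|g\|_{q/(q-1)}\le\|g\|_1^{1-2/q}\|g\|_2^{2/q}\le C.
\]
H\"older's inequality and~\eqref{eq:poly} now give the pointwise bound
\begin{equation}\label{eq:Hr}
H_r(\vx)\le C\,q(\vx)^{r/2}H_0(\vx).
\end{equation}
Since $\nabla H_0=s\,\E_{\vy}[h_\theta\vy]$, the case $r=1$ shows that
\[
\|\nabla\log H_0\|^2\le Cs^2q\le C(1+\|\vx\|^2/p).
\]
Also $\E\log H_0\le\log\E H_0=0$. Applying~\eqref{eq:exp} to $4\log H_0$, we obtain
\[
\E H_0^4\le\E e^{C(1+\|\vx\|^2/p)}\le C,
\]
because $\|\vx\|$ is sub-Gaussian about a mean of at most $L\sqrt p$. Finally $\|q(\vx)^{r/2}\|_4\le C\Theta^r$, so~\eqref{eq:Hr} and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proposition}[Approximate differential equation]\label{prop:ode}
Let $\mathcal E=M'-\Gamma'M$. For every complex $\zeta$ with $|\zeta|\le p^\gamma$,
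\[
\E_{\vy}\frac{|\mathcal E(\zeta)|}{M(\re\zeta)}\le C\,\Theta\,(|\zeta|p^{-\gamma})^R .
\]
\end{proposition}
\begin{proof}
Let $\theta=\re\zeta$. Choose $\psi(\vy)$ of modulus one such that $\psi\,\mathcal E(\zeta)=|\mathcal E(\zeta)|$, and define the smooth vector field
\[
F(\vx)=\E_{\vy}\Big[\psi\,\frac{e^{\zeta W}}{M(\theta)}\,\frac{\vy}{\sqrt p}\Big]\in\mathbb C^p .
\]
Its derivatives are
\[
\nabla^jF(\vx)=\frac{\zeta^j}{p^{(j+1)/2}}\,\E_{\vy}\Big[\psi\,\frac{e^{\zeta W}}{M(\theta)}\,\vy^{\otimes(j+1)}\Big].
\]
Testing real and imaginary parts against unit tensors and using Lemma~\ref{lem:tilt}, we get
\begin{equation}\label{eq:dF}
\|\nabla^jF\|_2\le2|\zeta|^jp^{-(j+1)/2}\|H_{j+1}\|_2\le C|\zeta|^jp^{-\gamma(j+1)}.
\end{equation}
Let $Q$ be the polynomial vector field with coordinates
\[
Q_i(\vx)=\sum_{j<R}\frac1{j!}\langle\E\nabla^jF_i,P_j(\vx)\rangle .
\]
By~\eqref{eq:appell}, $\E\nabla^j(F-Q)=0$ for $j<R$. Also $\nabla^RQ=0$. Hence~\eqref{eq:iter} gives $\|F-Q\|_2\le C\|\nabla^RF\|_2$.

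On the other hand, $\E[\vx\tp F]=\E_{\vy}[\psi M'(\zeta)/M(\theta)]$. By the second identity in~\eqref{eq:appell},
\[
\E[\vx\tp Q]=\sum_{j<R}\frac1{j!}\langle\kappa_{j+1}(\vx),\E\nabla^jF\rangle=\E_{\vy}\Big[\psi\,\frac{\Gamma'(\zeta)M(\zeta)}{M(\theta)}\Big],
\]
all pairings being bilinear. The quantity to be bounded is therefore $\E[\vx\tp(F-Q)]$. It is at most $L\sqrt p\,\|F-Q\|_2$, and~\eqref{eq:dF} with $j=R$ concludes.
\end{proof}

We will also use Esseen's smoothing inequality~\cite[XVI.3]{Fel}. If two laws have characteristic functions $\varphi,\varphi_0$, and the second has a density bounded by $B$, then for every $T>0$ their Kolmogorov distance is at most
\[
\frac1\pi\int_{-T}^T\frac{|\varphi(u)-\varphi_0(u)|}{|u|}\,du+\frac{24B}{\pi T}.
\]

\subsection{Main body of the proof}

Put $\eta=\varepsilon/10$, $t_*=p^{\gamma-\varepsilon}$ and $T=p^{\gamma-\varepsilon/2}$, and fix $R$ with $R\varepsilon/2\ge D+6$. Let $V=0$ for the inner product score, and $V=\|\vm_b+\vx\|/\rho-\sqrt p$ for the cosine score. In both cases $\PP\{|V|>v\}\le Ce^{-cv^2}$.

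\paragraph{Step 1: a good set of test points.}
With probability $1-O(p^{-D})$, the point $\vy$ satisfies:
\begin{enumerate}
\item[(i)] $\|\vy\|\le C\sqrt p$ and $|\vm_b\tp\vy/\sqrt p-\beta|\le p^{\eta-\gamma}$;
\item[(ii)] $|\omega_2-\sigma^2|\le p^{\eta-2\gamma}$, $|\omega_3-\lambda\sigma^3/\sqrt p|\le p^{\eta-3\gamma}$, and $|\omega_r|\le p^{\eta-\gamma r}$ for $4\le r\le R$;
\item[(iii)] the area integral of $|\mathcal E(\zeta)|/M(\re\zeta)$ over $|\zeta|\le3T$ is at most $p^{-4}$;
\item[(iv)] $\E_{\vx}[h_\theta\,e^{|V|}\bm 1_{|V|>p^\eta}]\le p^{-2}$ for every integer $\theta\in[0,T]$.
\end{enumerate}
Property (i) is concentration. Property (ii) follows from~\eqref{eq:omega} with a large fixed $q$, since $|\langle\kappa_r(\vx),\kappa_r(\vy)\rangle|\le Cp$ and $p^{1-r/2}\le p^{-\gamma r}$ for $r\ge4$. The integral in (iii) has mean at most $Cp^{1-R\varepsilon/2}$ by Proposition~\ref{prop:ode}. Each quantity in (iv) has mean at most $\|H_0\|_2\|e^{|V|}\bm 1_{|V|>p^\eta}\|_2\le Ce^{-p^\eta}$ by Lemma~\ref{lem:tilt}. So (iii) and (iv) follow from Markov's inequality.

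Fix such a $\vy$. The function $\log M$ is convex, so~\eqref{eq:M} and (i) give $|(\log M)'(\theta)|\le C|\theta|$. Thus $M(\re\zeta)$ varies by a bounded factor on discs of radius $1/p$ inside $|\zeta|\le3T$. The mean value property of the entire function $\mathcal E$ on these discs, together with (iii), gives the first of the following bounds. The other two follow from (ii). For $|\zeta|\le2T$,
\begin{equation}\label{eq:good}
|\mathcal E(\zeta)|\le Cp^{-2}M(\re\zeta),\quad |\Gamma'''(\zeta)|\le Cp^{-2\gamma},\quad |\Gamma''(\zeta)-\sigma^2|\le Cp^{-\gamma}.
\end{equation}

\paragraph{Step 2: the tilted laws.}
Let $0\le\theta\le T$. Integrating $(\log M)'=\Gamma'+O(p^{-2})$ gives
\begin{equation}\label{eq:real}
M(\theta)=e^{\Gamma(\theta)}(1+O(1/p)).
\end{equation}
Let $\PP_\theta$ be the law of $\vx$ tilted by $h_\theta$. Under it, $W$ has characteristic function $\varphi(u)=M(\theta+iu)/M(\theta)$. By~\eqref{eq:good}, for $0\le u\le T$,
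\[
\varphi'(u)=i\Gamma'(\theta+iu)\varphi(u)+O(p^{-2}).
\]
The coefficient $i\Gamma'(\theta+iu)$ has real part $-\int_0^u\re\Gamma''(\theta+iv)\,dv\le0$. Variation of constants therefore gives $\varphi(u)=e^{\Gamma(\theta+iu)-\Gamma(\theta)}+O(up^{-2})$. By Taylor's formula, \eqref{eq:good} and conjugation, for $|u|\le T$,
\[
\big|\varphi(u)-e^{iu\Gamma'(\theta)-u^2\Gamma''(\theta)/2}\big|\le Cp^{-2\gamma}|u|^3e^{-cu^2}+C|u|p^{-2}.
\]
By Esseen's inequality, the law of $W$ under $\PP_\theta$ is within Kolmogorov distance $C/T$ of $\mathcal N(\Gamma'(\theta),\Gamma''(\theta))$.

\paragraph{Step 3: the tail of $W$.}
Let $0\le t\le2t_*$. By~\eqref{eq:good}, there is a unique $\theta\in[0,T]$ with $\Gamma'(\theta)=\sigma t$, and $\theta=(t/\sigma)(1+O(p^{-\gamma}))$. We have
\begin{equation}\label{eq:change}
\PP_{\vx}\{W>\sigma t\}=M(\theta)e^{-\theta\sigma t}\;\E_\theta\big[e^{-\theta(W-\sigma t)}\bm 1_{W>\sigma t}\big].
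\end{equation}
Let $\Psi(t)=e^{t^2/2}\bar\Phi(t)$. On $[0,\infty)$, $\Psi(t)\asymp1/(1+t)$ and $\log\Psi$ is Lipschitz. The function of $W$ inside the last expectation has total variation at most $2$. By Step~2, that expectation equals
\[
\Psi\big(\theta\sqrt{\Gamma''(\theta)}\big)+O(1/T)=\Psi(t)\big(1+O(p^{-\varepsilon/2})\big).
\]
Next, $\theta$ is a critical point of $\theta\mapsto\Gamma(\theta)-\theta\sigma t$, and $\theta-t/\sigma=O(p^{-\varepsilon})$. Using (ii), we get
\[
\Gamma(\theta)-\theta\sigma t=\Gamma(t/\sigma)-t^2+O(p^{-2\varepsilon})=-\frac{t^2}2+\frac{\lambda t^3}{6\sqrt p}+O(p^{\eta-2\varepsilon}).
\]
Write $G(t)=\bar\Phi(t)\exp(\lambda t^3/(6\sqrt p))$. With~\eqref{eq:real} and~\eqref{eq:change}, we have proved
\begin{equation}\label{eq:tail}
\PP_{\vx}\{W>\sigma t\}=G(t)\big(1+O(p^{-\varepsilon/2})\big).
\end{equation}
By Step~2 with $\theta=0$, this also holds for $-1\le t\le0$.

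\paragraph{Step 4: from $W$ to the score.}
Let $0\le t\le t_*$. The event $\vm_b+\vx=0$ has probability at most $Ce^{-cp}$, which is negligible compared with $G(t)\ge e^{-C\sqrt p}$. Outside it,
\[
\rho S=\frac{W+\vm_b\tp\vy/\sqrt p}{1+V/\sqrt p}.
\]
We have $|\beta+\sigma t|/\sqrt p\le Cp^{-\gamma}$. By (i), the event $\rho S>\beta+\sigma t$ can thus be written as $W>\sigma t'$, for a random $t'$ with $|t'-t|\le Cp^{-\gamma}(p^\eta+|V|)$. Enlarging $C$, put $\tau=Cp^{\eta-\gamma}$ and
\[
\mathcal B=\{|V|>p^\eta,\ W>\sigma t-Cp^{-\gamma}|V|\}.
\]
Then
\[
\{W>\sigma(t+\tau)\}\setminus\mathcal B\ \subset\ \{\rho S>\beta+\sigma t\}\ \subset\ \{W>\sigma(t-\tau)\}\cup\mathcal B .
\]
On $[-1,2t_*]$ we have $|(\log G)'|\le Ct_*$, so $G(t\pm\tau)=G(t)(1+O(p^{\eta-\varepsilon}))$.

It remains to bound $\PP_{\vx}(\mathcal B)$. Let $\theta'$ be the integer nearest to the critical point $\theta$ of Step~3. Replacing $\theta$ by $\theta'$ changes $\Gamma(\theta)-\theta\sigma t$ by $O(1)$, and $C\theta'p^{-\gamma}\le1$. By (iv),
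\[
\PP_{\vx}(\mathcal B)\le M(\theta')e^{-\theta'\sigma t}\;\E_{\vx}\big[h_{\theta'}e^{|V|}\bm 1_{|V|>p^\eta}\big]\le C(1+t)\,G(t)\,p^{-2}.
\]
Together with~\eqref{eq:tail}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:nn}}\label{app:nn}

Let $\ell=\sqrt{2\log n}$, so that $\ell\to\infty$ and $\ell^2=o(\sqrt p)$. Apply Theorem~\ref{thm:cramer} to every class $b$, with $\varepsilon/4$ in place of $\varepsilon$. It suffices to prove the claim conditionally on $\vy$, along an arbitrary sequence of test points for which its conclusion holds.

Define $t_b$ by $\tilde n_{ab}\bar\Phi(t_b)=1$. Since $\log\tilde n_{ab}=\ell^2/2+o(\ell)$, we have $t_b=\ell+o(1)$. If $t=t_b+s/\ell$ with $s$ bounded, then $(t^3-\ell^3)/\sqrt p\to0$. Theorem~\ref{thm:cramer} and~\eqref{eq:sizes} give
\begin{equation}\label{eq:counts}
n_b\,\PP_{\vx\sim\mu_b}\{\rho_bS>\beta_{ab}+\sigma_{ab}t\}=(1+o(1))\,\tilde n_{ab}\bar\Phi(t)=e^{-s}+o(1).
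\end{equation}
By monotonicity, both expected counts in~\eqref{eq:counts} tend to $0$ if $s\to+\infty$.

Let $u_b=(\beta_{ab}+\sigma_{ab}t_b)/\rho_b$ and $u=\max_bu_b$. From any subsequence we can extract one along which, for every $b$,
\[
\ell(u-u_b)\to s_b\in[0,\infty],\qquad \rho_b/\sigma_{ab}\to g_b\in(0,\infty).
\]
At least one $s_b$ is zero. By~\eqref{eq:counts}, the expected number of scores with label $b$ above $u+s/\ell$ tends to $e^{-g_b(s+s_b)}$ for every real $s$. This holds both for the training set and for the Gaussian variables.

In each model the scores are independent, and identically distributed within each class. So in both, the points $\ell(S-u)$ of the $k$ classes converge on $(-\infty,\infty]$ to the same $k$ independent Poisson processes, with mean number $e^{-g_b(s+s_b)}$ of points above $s$. Almost surely their union is infinite, has no repeated point, and has finitely many points above each level. The labels of its $K$ largest points are therefore an almost surely continuous function of the configuration. The two label sequences thus have the same limit law along the subsequence. As they take values in the finite set $[k]^K$, the theorem follows.\qed

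\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Two large constants will be chosen, first $B$ and then $\Delta$. In this appendix $c,C$ are absolute constants, and $p$ is large in terms of $B$ and $\Delta$.

\paragraph{Common ingredients.}
Let $P$ be the polynomial of degree at most $r$ such that $\int_0^1t^jP(t)\,dt=-\int_1^3t^j\,dt$ for $0\le j\le r$. Choose $h=h(r)>0$ with $1+hP\ge\frac12$ on $[0,1]$. Define a scalar $\xi$ whose law depends on the class:
\begin{itemize}
\item in class $2$, $\xi$ is uniform on $[0,1]$;
\item in class $1$, $\xi$ has density $1+hP$ on $[0,1]$ and $h$ on $(1,3]$.
\end{itemize}
These two laws have equal moments up to order $r$. Each has a density bounded below on its support, which is an interval. By the quantile transform, each is a Lipschitz image of $\mathcal N(0,1)$.

For $\vz\in\R^d$ with $p/3\le d\le p$, let $\Pi(\vz)=\vz/\max(\|\vz\|,\sqrt d/2)$. This map is odd, bounded by $1$ and $2/\sqrt d$-Lipschitz. For a standard Gaussian $\vz$, it equals $\vz/\|\vz\|$ except with probability $e^{-cp}$. Since $\log n=o(p)$, in proving item~2 we may replace $\Pi(\vz)$ by a uniform unit vector in all $n+1$ points. In both constructions below, every point then has norm $\sqrt p$, so the two scores coincide.

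A coordinate $U$ of a uniform unit vector of $\R^d$ has density $f(t)\propto(1-t^2)^{(d-3)/2}$, and
\begin{equation}\label{eq:sphere}
ce^{-Cpt^2}\le\PP\{U>t\}\le e^{-cpt^2}\qquad(0\le t\le\tfrac14).
\end{equation}

Given the test point, let $\mathcal T_\xi(u)$ be the conditional probability that a training point with parameter $\xi$ has score above $u$. For each test point we will find $u$ such that
\begin{equation}\label{eq:goal}
n\int_2^3\mathcal T_\xi(u)\,d\xi\ge B,\qquad n\sup_{\xi\in[0,1]}\mathcal T_\xi(u)\le2Be^{-c\Delta}+o(1).
\end{equation}
This implies item~2. Indeed, no point of class~$1$ exceeds $u$ with probability at most $e^{-\delta hB}$, and some point of class~$2$ exceeds $u$ with probability at most $2Be^{-c\Delta}+o(1)$. Choose $B$, and then $\Delta$, to make each of these smaller than $\delta/2$.

\paragraph{First construction: any $\gamma\in[0,\frac14]$.}
Let $\Theta=p^{1/2-\gamma}$ and $d=p-1$. With $\vz$ standard Gaussian and independent of $\xi$, set
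\[
\vx=\big(w,\ \sqrt{p-w^2}\;\Pi(\vz)\big),\qquad w=\Theta/2+\Delta\xi .
\]
Since $0\le w\le0.6\sqrt p$, this is an $L$-GAN vector with $L=L(r,\Delta)$. Its mean has norm at most $\Theta$, and the covariance of its last $d$ coordinates is at least $c\mI_d$. By the symmetry of $\Pi(\vz)$, every mixed moment of order at most $r$ is the mean of a polynomial of degree at most $r$ in $\xi$. So the two classes have the same moments up to order $r$.

Let $w_0$ be the first coordinate of the test point. Then $\mathcal T_\xi(u)=\PP\{U>\tau(w)\}$, where
\[
\tau(w)=\frac{u\sqrt p-ww_0}{\sqrt{(p-w^2)(p-w_0^2)}},\qquad
\tau'(w)=-\frac{w_0}{\sqrt{(p-w^2)(p-w_0^2)}}+\frac{w\,\tau(w)}{p-w^2}.
\]
Choose $u$ so that the value $\tau_0$ of $\tau$ at $\xi=2$ satisfies $\PP\{U>\tau_0\}=B/n$. By~\eqref{eq:sphere},
\[
c\sqrt{(\log n)/p}\le\tau_0=o(1).
\]
The variable $w$ ranges over an interval of length $3\Delta$. On it $\tau=o(1)$, and hence $\tau'\le-\Theta/(4p)$. So $\tau\le\tau_0$ for $\xi\ge2$, which gives the first part of~\eqref{eq:goal}.

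For $\xi\le1$ we have $\tau\ge\tau_0+\Delta\Theta/(4p)$. Since $f(t+v)\le f(t)e^{-(d-3)tv}$ for $t,v\ge0$,
\[
n\mathcal T_\xi(u)\le Be^{-c\Delta\Theta\tau_0}\le B\exp\big(-c\Delta p^{-\gamma}\sqrt{\log n}\big)\le Be^{-c\Delta}.
\]
This is the second part of~\eqref{eq:goal}.

\paragraph{Second construction: $\gamma=\frac14$ and symmetric laws.}
Let $d=\lfloor p/2\rfloor$. With $\vz_1,\vz_2,\xi$ independent, and a zero coordinate added if $p$ is odd, set
\[
\vx=\sqrt p\,\big(\sqrt w\;\Pi(\vz_1),\ \sqrt{1-w}\;\Pi(\vz_2)\big),\qquad w=\tfrac34+\eta\xi,\qquad\eta=\frac\Delta{\sqrt p}.
\]
This is a symmetric $L$-GAN vector with $L=L(r,\Delta)$. The covariance of its first $2d$ coordinates is at least $c\mI_{2d}$. Only even powers of $\sqrt w$ and $\sqrt{1-w}$ occur in its nonzero moments, so these again agree between the classes up to order $r$.

Let $w_0$ be the parameter of the test point. The score is $\sqrt p\,\va\tp\vU$, where $\vU=(U_1,U_2)$ has independent coordinates of density $f$ and
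\[
\va=\big(\sqrt{ww_0},\ \sqrt{(1-w)(1-w_0)}\big),\qquad \tfrac34\le a_1\le\|\va\|\le1 .
\]
Choose $u=v\sqrt p$ so that the first part of~\eqref{eq:goal} is an equality. Then $v>0$ and $B/n\ge\frac12\PP\{U>2v\}$. By~\eqref{eq:sphere} and $\log n=o(p)$,
\begin{equation}\label{eq:v}
pv^2\ge c\log n\ge c\sqrt p .
\end{equation}

Let $\va$ and $\va'$ correspond to $\xi\in[0,1]$ and $\xi'\in[2,3]$. Then
\[
\|\va'\|^2-\|\va\|^2=\eta(\xi'-\xi)(2w_0-1)\ge\eta/2,\qquad\|\va'-\va\|\le C\eta .
\]
Identify $\R^2$ with $\mathbb C$ and consider the linear map $\vU\mapsto\vU'=\vU\,\overline{\va}/\overline{\va'}$. Its Jacobian is at least $\frac12$, and
\[
\langle\va',\vU'\rangle=\langle\va,\vU\rangle,\qquad\|\vU'\|^2\le(1-\eta/2)\|\vU\|^2,\qquad\|\vU'-\vU\|\le C\eta\|\vU\|.
\]
The density of $\vU$ is proportional to $\exp\big(-\frac{d-3}2(\|\vU\|^2+J(\vU))\big)$, where $\|\nabla J(\vU)\|\le3\|\vU\|^3$ for $\|\vU\|\le\frac12$. On this disc,
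\[
\|\vU'\|^2+J(\vU')\le\|\vU\|^2+J(\vU)-\tfrac\eta2\|\vU\|^2+C\eta\|\vU\|^4 .
\]
So there is an absolute $c_0>0$ such that, for $\|\vU\|\le c_0$, the density at $\vU$ is at most $e^{-c\eta p\|\vU\|^2}$ times the density at $\vU'$.

On the event $\langle\va,\vU\rangle>v$ we have $\|\vU\|\ge v$. Also $\PP\{\|\vU\|>c_0\}\le Ce^{-cp}$. Changing variables and using~\eqref{eq:v},
\[
\mathcal T_\xi(u)\le2e^{-c\eta pv^2}\,\mathcal T_{\xi'}(u)+Ce^{-cp}\le2e^{-c\Delta}\,\mathcal T_{\xi'}(u)+Ce^{-cp}.
\]
Integrate over $\xi'\in[2,3]$ and multiply by $n=e^{o(p)}$. This gives the second part of~\eqref{eq:goal}.\qed

\end{document}
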